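# Fully Deflated Value Iteration: Every Markov Chain Has a Sparse Model Whose Error Does Not Compound

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflated Dynamics Value Iteration (DDVI) accelerates policy evaluation by splitting a low-rank matrix off the transition matrix $P$. It helps when only a few eigenvalues of $P$ are slow. We show that a *sparse* matrix can remove all of them, for every Markov chain. For any $P$ on $n$ states and any horizon $H$, we construct a random Markov chain $E$ with $\varepsilon^{-2}\operatorname{polylog}(nH)$ successors per state. For any fixed bounded reward $r$, with high probability, $E^tr$ is within $\varepsilon$ of $P^tr$ at every state and every time $t\le H$. Moreover, DDVI with $E$ converges at rate $\varepsilon^k$ for every discount factor up to $1-1/H$. No reversibility, mixing or spectral assumption is made. The proof rests on an Alexandrov–Bakelman–Pucci type inequality for arbitrary Markov chains. We also use this inequality to learn a factored splitting from polylogarithmically many inexact Bellman backups, with additional time nearly linear in $n$.

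## 1 Introduction

Evaluating a policy means solving $V=r+\gamma PV$, where $P$ is the transition matrix of the policy and $r$ is its reward vector. Value Iteration (VI), on which many planning and reinforcement learning (RL) methods are built, needs about $1/(1-\gamma)$ iterations for each digit of accuracy. Momentum, PID control and anchoring have all been used to speed it up (Goyal & Grand-Clément, 2022; Farahmand & Ghavamzadeh, 2021; Lee & Ryu, 2023).

Lee, Rakhsha, Ryu and Farahmand (2025) took a different route. Their DDVI writes $P=E+(P-E)$, solves for $E$ exactly and iterates on the remainder. With $E$ of rank $s$, described by $O(ns)$ numbers, the asymptotic rate becomes $|\gamma\lambda_{s+1}|^k$, where $\lambda_{s+1}$ is the $(s+1)$-th largest eigenvalue of $P$. This gains little when many eigenvalues are near the unit circle. We ask whether $O(ns)$ numbers, with $s$ small, can capture the long-run behaviour of *every* chain.

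We show that they can, if $E$ is a Markov chain with $s$ successors per state. To see the obstacle, consider the error of $E$ after $t$ steps:
$$E^tr-P^tr=\sum_{i=0}^{t-1}E^{t-1-i}(E-P)P^ir. \tag{1}$$
The usual bound on this sum is $t\|E-P\|\|r\|$, so model error compounds with the horizon. A sparse row can be at distance almost $2$ from a dense one, which makes the bound useless here.

What matters in (1), however, is only how $P^ir$ varies over the successors of a state. Take a random walk on a line in which each site is replaced by many copies. The variation is of order $i^{-1/2}$, which sums to $\sqrt t$. Once an affine function of the position is removed, the remainder is of order $1/i$, which sums to $\log t$. This suggests making each row of $E$ exact on affine functions and random otherwise.

A general chain has no coordinates and no Taylor expansion. Our first idea is that the *maximum principle* supplies a substitute: at each state, $O(\log n)$ directions play the role of the affine functions. The second idea is *balanced sampling*, which sparsifies a row while keeping it exact in those directions.

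Sparsifiers for directed random walks are known (Cohen et al., 2017; Ahmadinejad et al., 2020; 2023). They control errors in $\ell_2$ norms defined through a stationary distribution, and they bound the total number of edges. To our knowledge, Theorem 3.3 is the first result that controls all powers from every initial state with polylogarithmic out-degree.

Section 2 gives background. Section 3 presents the two ideas and the main theorem. Section 4 computes a splitting when $P$ is available only through backups. Prior works are discussed in Appendix A, and proofs are in Appendix B.

## 2 Background

The state space $\mathcal X$ has $n\ge2$ elements. We write $\|\cdot\|$ for the sup norm and its operator norm. Inequalities between vectors are entrywise. The letter $C$ denotes absolute constants, which may change between occurrences.

**Policy evaluation.** Let $P$ be row-stochastic and $\gamma\in[0,1)$. The value function is $V^\pi=(I-\gamma P)^{-1}r$. A *backup* is one evaluation of $V\mapsto PV$.

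**Matrix splitting.** DDVI with splitting matrix $E$ and relaxation parameter $1$ is
$$V^{k+1}=V^k+(I-\gamma E)^{-1}\big(r+\gamma PV^k-V^k\big). \tag{2}$$
Each step uses one backup and multiplies the error by $\gamma(I-\gamma E)^{-1}(P-E)$. For stochastic $E$, this is also the Operator Splitting VI of Rakhsha et al. (2022). If $V^0=0$, then $V^1$ is the value function of the model $E$.

**Random projections.** We use two standard facts.

**Fact 1** (Cauchy stability; see Indyk, 2006). If $c$ has independent standard Cauchy entries and $a\ne0$, then $a\cdot c/\|a\|_1$ is standard Cauchy. A standard Cauchy variable $\xi$ satisfies $\mathbb E|\xi|^{1/2}=\mathbb E|\xi|^{-1/2}=\sqrt2$.

**Fact 2** (Subspace embedding; Woodruff, 2014, Section 2.1). Let $\Omega\in\mathbb R^{N\times k}$ have independent $\mathcal N(0,1/k)$ entries, with $k\ge C(h+\log(1/\delta))$. Fix an $h$-dimensional space of row vectors. With probability at least $1-\delta$, every $w$ in it satisfies $\frac34\|w\|_2\le\|w\Omega\|_2\le\frac54\|w\|_2$.

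## 3 Fully Deflated Value Iteration

We introduce the two ingredients and then state the main result.

### 3.1 A Maximum Principle for Markov Chains

Let $Q$ be a nonnegative $n\times n$ matrix with spectral radius below $1$, and let $G=(I-Q)^{-1}$. Let $\Phi$ be any real matrix with rows $\phi(y)$, $y\in\mathcal X$. Put $d=\lceil\log_2 4n\rceil$. For $p\in\{1,2\}$, define
$$\sigma_p(x)=\Big\|\phi(x)-\sum_yQ(x,y)\phi(y)\Big\|_p,\qquad \kappa_p(x)=\min_W\sum_yQ(x,y)\operatorname{dist}_p(\phi(y),W),$$
where $W$ ranges over the subspaces spanned by at most $d$ rows of $\Phi$.

Thus $\sigma_p$ is the size of a Bellman residual, in which successors may cancel one another. The quantity $\kappa_p$ allows no cancellation, but it ignores $d$ directions.

**Theorem 3.1.** *For every such $Q$ and $\Phi$,*
$$G\kappa_2\le C(\log n)^{1/2}\,G\sigma_2,\qquad G\kappa_1\le C(\log n)^{5/2}\,G\sigma_1 .$$

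The constants depend neither on the horizon nor on the number of columns of $\Phi$. The proof adapts the Alexandrov–Bakelman–Pucci (ABP) argument, with random combinations of the columns of $\Phi$ in place of linear functions.

### 3.2 Balanced Sampling

The next lemma is a form of the cube method of Deville and Tillé (2004), with a tail bound in the style of Bansal (2019).

**Lemma 3.2.** *Let $p$ be a probability vector. Let $q\ge0$ be positive on the support of $p$, with $\sum_yq(y)\le1$. Let $U$ be a space of functions of dimension at most $k$ that contains the constants. For each integer $m\ge1$, there is a random probability vector $\hat p$, taking finitely many values, such that:*

1. *$\mathbb E\hat p=p$, and $\hat p$ has at most $m+k+1$ nonzero entries.*
2. *$\hat p\cdot g=p\cdot g$ for all $g\in U$.*
3. *If $p(y)|h(y)|\le q(y)$ for all $y$, and $0<\theta\le1$, then*
$$\Pr\big(|(\hat p-p)\cdot h|>\theta\big)\le2\exp\Big(-\frac{m\theta^2}{16(k+2)}\Big).$$

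### 3.3 The Sparse Model

We apply Theorem 3.1 to the chain extended by a clock, once for each dyadic time scale. This identifies the functions on which each row must be exact. We then draw the rows independently using Lemma 3.2.

**Theorem 3.3.** *Let $P$ be any $n\times n$ stochastic matrix, $H\ge2$, and $\varepsilon,\delta\in(0,1)$. There is a random stochastic matrix $E$ with independent rows, $\mathbb EE=P$, and at most*
$$s=C\varepsilon^{-2}\log^{13}(nH/\delta)$$
*nonzero entries in every row, with the following property. For each fixed $r\in\mathbb R^n$, with probability at least $1-\delta$:*

*(a) For every integer $0\le t\le H$,*
$$\|E^tr-P^tr\|\le\varepsilon\|r\|.$$

*(b) For every $\gamma\le1-1/H$ and every $k\ge0$, DDVI (2) started at $V^0=0$ satisfies*
$$\|V^k-V^\pi\|\le\varepsilon^k\,\frac{\|r\|}{1-\gamma}.$$

*(c) The bound in (b) holds simultaneously for all rewards $r'$, with $\|r'\|_1$ in place of $\|r\|$. In particular, for every $\gamma\le1-1/H$, all eigenvalues of $\gamma(I-\gamma E)^{-1}(P-E)$ have modulus at most $\varepsilon$.*

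The law of $E$ depends on neither $r$ nor $\gamma$. Since $\mathbb EE=P$, the model uses only transitions that occur in $P$.

**Corollary 3.4.** *In the setting of Theorem 3.3, every state $x$ and every $t\le H$ satisfy*
$$\big\|\mathbb E[E^t(x,\cdot)]-P^t(x,\cdot)\big\|_1\le\varepsilon+2\delta.$$

We can now compare the two uses of $O(ns)$ numbers. Rank-$s$ deflation has the asymptotic factor $\gamma|\lambda_{s+1}|$ per iteration. The sparse model has the factor $\operatorname{polylog}(nH)/\sqrt s$, whatever the spectrum. Bound (b) holds from the first iteration and has no constant depending on eigenvectors. The price is that each step of (2) requires a sparse linear solve.

**Discussion.** Three features of the theorem are necessary.

- *The reward in (a) must be fixed before $E$ is drawn.* For uniform $P$, the indicator of the support of $E(x,\cdot)$ has one-step error at least $1-s/n$.
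- *The factor $\varepsilon^{-2}$ cannot be improved.* For uniform $P$ and $n\ge2s$, each row of $E-P$ has squared Euclidean norm at least $1/(2s)$. By the Paley–Zygmund inequality, a reward of random signs has one-step error $\Omega(s^{-1/2})$ with constant probability.
- *The model must depend on the policy.* Let a hub lead uniformly to $y_1,\dots,y_H$. At each $y_j$, the agent either returns or enters an absorbing goal with reward $1$. For $\gamma=1-1/H$, the policy that enters the goal only from $y_j$ has value at least $\gamma^{2H}H\ge H/16$ at the hub. A model that uses only true transitions and keeps $s$ successors of the hub assigns value $0$ to at least $H-s$ of these policies.

## 4 Computing a Splitting from Backups

Theorem 3.3 constructs $E$ from a known $P$. The AutoPI method of Lee et al. (2025) instead learns its splitting from backups. We show that full deflation is also possible in this setting, if $(I-\gamma E)^{-1}$ is replaced by products of sparse matrices that vary with the iteration.

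An *$\eta$-accurate backup* returns $PV+\xi$, where $\xi$ is arbitrary subject to $\|\xi\|\le\eta\|V\|$. The algorithm has no access to $P^\top$. Its own arithmetic is exact.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $H=1/(1-\gamma)$, $\varepsilon,\delta\in(0,1)$, $\Gamma=nH/(\varepsilon\delta)$ and $\ell=\log\Gamma$. A randomized algorithm using $O(\ell^{15})$ backups of accuracy $\Gamma^{-c}$, and $n\ell^{O(1)}$ further operations, outputs matrices $Z_0,\dots,Z_{K-1}$ with $K=O(\ell)$. Each is a product of $O(\ell)$ matrices with $O(\ell^4)$ nonzero entries per row. With probability at least $1-\delta$, for every $r$, the iteration*
$$V^0=0,\qquad V^{t+1}=V^t+Z_t\big(r+\gamma PV^t-V^t\big), \tag{3}$$
*run with backups of the same accuracy, satisfies $\|V^K-V^\pi\|\le\varepsilon\|r\|$.*

### 4.1 Fitting Sparse Rows to Test Vectors

Algorithm 1 fits a nonnegative matrix $A$ on the columns of a known $\Psi\in\mathbb R^{n\times k}$ with rows $\psi(y)$. All rows of $A$ share the same queries.

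> **Algorithm 1: Fit$(A,\Psi,s)$**
>
> 1. Set $S_x=\{x\}$ for every $x$.
> 2. Repeat $s$ times:
>    - Draw $a$ uniformly from $\{0,\dots,\lceil\log_28n\rceil\}$. Put each state in a set $T$ independently with probability $2^{-a}$.
>    - For each binary digit of the state index, split $T$ into two parts by that digit. For each part $T'$, use $k$ products with $A$ to measure $\sum_{y\in T'}A(x,y)\psi(y)$ for all $x$.
>    - For each $x$, project the two sums orthogonally to $\operatorname{span}\psi(S_x)$. Record the digit of the longer projection.
>    - With probability $1/2$, add to $S_x$ the state spelled by these digits, if there is one. Otherwise add a uniformly random state.
> 3. Measure $A\Psi$. Return the matrix whose row $x$ holds the least-squares coefficients of $(A\Psi)(x,\cdot)$ on $\psi(y)$, $y\in S_x$.

### 4.2 Combining Time Scales

For $Q=\beta P$ with $\beta\le\gamma$, let $Q_j=2^{-j}Q\big(I-(1-2^{-j})Q\big)^{-1}$. Then $Q_0=Q$, and direct calculation gives
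$$(I-Q_{j-1})(I+Q_j)=I-Q_j. \tag{4}$$
Hence $(I+Q_1)\cdots(I+Q_J)$ approximates $(I-Q)^{-1}$ for large $J$. Algorithm 2 fits each factor on the inputs that it will receive.

> **Algorithm 2: Train$(Q)$**
>
> Set $B_0=I$. For $t=0,\dots,K-1$:
>
> 1. For $j=J,\dots,1$, draw a fresh $\Omega$ with $k$ columns as in Fact 2. Compute $\Psi=(I+E_{j+1})\cdots(I+E_J)B_t\Omega$, and set $E_j=\mathrm{Fit}(Q_j,\Psi,s)$.
> 2. Set $Z_t=(I+E_1)\cdots(I+E_J)$ and $M_t=I-(I-Q)Z_t$.
> 3. Let $B_{t+1}=[\,2M_tB_t,\ I\,]$, with the two blocks side by side.

The matrices $M_t$ and $B_t$ are never formed. Applying $B_t$ to a vector costs $t$ backups. We run Algorithm 2 for increasing $\beta$, and the solvers already trained supply the products with $Q_j$. Appendix B.5 specifies the parameters.

## 5 Conclusion

Every Markov chain has a model of polylogarithmic out-degree whose error does not compound and which deflates the whole spectrum. A factored splitting with a similar effect can be learned from polylogarithmically many inexact backups.

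These results are theoretical. The logarithmic exponents are large, we report no experiments, and we claim no improvement in sample complexity. It remains open whether the model of Theorem 3.3 itself, including guarantee (a), can be learned from polylogarithmically many backups.

## A Prior Works

**Deflation and model error.** D. Lee (2026) analyzes rank-one deflation for control through a joint spectral radius. The simulation lemma (Kearns & Singh, 2002) and the sup-norm rate $\gamma\|P-E\|/(1-\gamma)$ of Rakhsha et al. (2022) require one-step errors below the inverse horizon. Fitting a model to selected value functions is the idea behind value-aware learning, value equivalence and model correction (Farahmand et al., 2017; Grimm et al., 2020; Rakhsha et al., 2024). Theorem 3.3 shows that polylogarithmically many functions per state suffice when the remainder is suitably randomized.

**Sparsification.** For one discount factor, a splitting with small spectral radius and $\tilde O(n)$ nonzero entries in total can be derived from the Eulerian sparsifiers of Cohen et al. (2017). Cohen et al. (2018) solve explicitly given systems in nearly linear time. The closest results to Theorem 3.3(a) are those of Ahmadinejad et al. (2020; 2023), which preserve powers in the $\ell_2$ norm of the stationary distribution. Converting such a bound to the sup norm can lose a factor $\sqrt n$ or more. Those sparsifiers also preserve in-degrees, so they must keep every edge of a star. Our cyclic clock follows their cycle lift.

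**Matrix-vector complexity.** Jambulapati et al. (2018) recover a spectral approximation of a symmetric Laplacian from polylogarithmically many products in $\tilde O(n^2)$ time; see also Jambulapati et al. (2023). For general matrices, Dereziński et al. (2026) show that $\Omega(n)$ products are needed to solve a linear system without the transpose. The lower bounds for VI of Goyal and Grand-Clément (2022) and Lee and Ryu (2023) assume a span condition, which our random queries do not satisfy.

**Techniques.** Discrete ABP estimates are known for elliptic difference operators in Euclidean space (Kuo & Trudinger, 1990). Song et al. (2017) use Cauchy sketches for $\ell_1$ low-rank approximation. Our leave-one-out step is related to that of Agarwal et al. (2020). Algorithm 1 combines adaptive sampling (Deshpande & Varadarajan, 2007; Mahabadi et al., 2020), bit testing (Cormode & Muthukrishnan, 2005), Maurey's sparse approximation argument, and least squares on test vectors (Brandt et al., 2011). The product form (4) follows the pattern of Peng and Spielman (2014). Training along a sequence of increasingly ill-conditioned systems also appears in Jambulapati et al. (2023).

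## B Proof of Theoretical Results

### B.1 Proof of Theorem 3.1

For $\mathbf y=(y_1,\dots,y_d)$, define
$$D_p(x,\mathbf y)=\prod_{i=1}^d\operatorname{dist}_p\big(\phi(y_i),\operatorname{span}\{\phi(x),\phi(y_1),\dots,\phi(y_{i-1})\}\big),$$
$$\omega_p(x)^d=\sum_{\mathbf y}D_p(x,\mathbf y)\prod_{i=1}^dQ(x,y_i). \tag{5}$$
Summing over $y_d$, then over $y_{d-1}$, and so on, shows that $\kappa_p\le\omega_p$. We prove both inequalities with $\omega_p$ in place of $\kappa_p$. When $\omega_p(x)>0$, an *average over $\mathbf y$* uses weights proportional to the terms of (5).

**The case $p=2$.** Take any strictly positive $\sigma\ge\sigma_2$. Let
$$u=G\sigma,\qquad f=G\omega_2/16,\qquad v=\Phi g,$$
where $g$ is a standard Gaussian vector. Put $\lambda=\sqrt{2\log8n}$. By a union bound, with probability at least $3/4$,
$$|(I-Q)v|\le\lambda\sigma,\quad\text{and hence}\quad|v|\le\lambda u. \tag{6}$$

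For each $x$, define
$$h_x(y)=\frac{f(x)+v(x)}{u(x)}\,u(y)-f(y)-v(y),\qquad X_x=\sum_yQ(x,y)|h_x(y)|.$$
Fix $\mathbf y$ with $D_2(x,\mathbf y)>0$. Condition on the projection of $g$ onto the span of $\phi(x),\phi(y_1),\dots,\phi(y_{i-1})$. This determines $h_x(y_1),\dots,h_x(y_{i-1})$. It leaves $h_x(y_i)$ Gaussian, with standard deviation equal to the $i$-th factor of $D_2(x,\mathbf y)$.

A standard normal $Z$ satisfies $\mathbb E|Z+b|^{-1/2}\le\mathbb E|Z|^{-1/2}<2$ for every $b$. Therefore
$$\mathbb E\Big(\frac{\prod_i|h_x(y_i)|}{D_2(x,\mathbf y)}\Big)^{-1/2}\le2^d.$$
If $\omega_2(x)>0$, then $(X_x/\omega_2(x))^d$ is at least the average over $\mathbf y$ of the ratio in parentheses. Jensen's inequality gives $\mathbb E(X_x/\omega_2(x))^{-d/2}\le2^d$. By Markov's inequality,
$$\Pr\big(X_x<\omega_2(x)/16\big)\le2^{-d}\le\frac1{4n}.$$
So we may fix $g$ such that (6) holds and $X_x\ge\omega_2(x)/16$ for every $x$.

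Let $x$ maximize $(f+v)/u$, and call the maximum $t$. Then $h_x=tu-f-v$ is nonnegative and vanishes at $x$. Thus
$$\frac{\omega_2(x)}{16}\le X_x=-\big((I-Q)h_x\big)(x)=\frac{\omega_2(x)}{16}+\big((I-Q)v\big)(x)-t\sigma(x).$$
By (6), $t\le\lambda$. Hence $f\le\lambda u-v\le2\lambda u$. Letting $\sigma\downarrow\sigma_2$ gives
$$G\omega_2\le32\lambda\,G\sigma_2. \tag{7}$$

**The case $p=1$.** Let $\Lambda$ have $d+1$ columns of independent standard Cauchy entries. Write $\tilde D,\tilde\omega,\tilde\sigma$ for the quantities $D_2,\omega_2,\sigma_2$ associated with $\Phi\Lambda$.

Consider linearly independent row vectors $a_1,\dots,a_h$ with $h\le d+1$. Let $\Delta_i$ be the leading $i\times i$ minor of the matrix with rows $a_1\Lambda,\dots,a_h\Lambda$, and let $\Delta_0=1$. Expansion along the last column writes $\Delta_i$ as the inner product of column $i$ of $\Lambda$ with a vector in $\Delta_{i-1}a_i+\operatorname{span}\{a_1,\dots,a_{i-1}\}$. That vector depends only on earlier columns. By Fact 1,
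$$|\Delta_i|\ge|\xi_i|\,|\Delta_{i-1}|\operatorname{dist}_1\big(a_i,\operatorname{span}\{a_1,\dots,a_{i-1}\}\big),$$
where the $\xi_i$ are independent standard Cauchy variables.

Apply this to $\phi(x),\phi(y_1),\dots,\phi(y_d)$ when $D_1(x,\mathbf y)>0$, omitting $\phi(x)$ if it is zero. Put $R=\|\phi(x)\Lambda\|_2/\|\phi(x)\|_1$, or $R=1$ if $\phi(x)=0$. The Euclidean volume spanned by the projected rows is at least $|\Delta_h|$, so
$$R\,\tilde D(x,\mathbf y)\ge D_1(x,\mathbf y)\prod_i|\xi_i|.$$
When $\omega_1(x)>0$, averaging over $\mathbf y$ and using Jensen's inequality and Fact 1 gives
$$\mathbb E\big(R\,\tilde\omega(x)^d/\omega_1(x)^d\big)^{-1/2}\le2^{(d+1)/2}.$$
Fact 1 also gives $\mathbb ER^{1/2}\le\sqrt2(d+1)$. Two applications of Markov's inequality show that, with probability at least $1/2$,
$$\tilde\omega(x)^d\ge2^{-d-10}(d+1)^{-2}\omega_1(x)^d,\quad\text{so that}\quad\tilde\omega(x)\ge\omega_1(x)/C.$$

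Each entry in row $x$ of $(I-Q)\Phi\Lambda$ is $\sigma_1(x)$ times a standard Cauchy variable. Let $\mathcal A$ be the event that all these variables, over all rows, have modulus at most $4n(d+1)$. Then $\Pr(\mathcal A)\ge3/4$. A Cauchy variable truncated at $T$ has mean modulus $\pi^{-1}\log(1+T^2)$. Hence
$$\mathbb E[\tilde\omega1_{\mathcal A}]\ge\omega_1/C,\qquad\mathbb E[\tilde\sigma1_{\mathcal A}]\le C(\log n)^2\sigma_1.$$
Multiply (7) for $\Phi\Lambda$ by $1_{\mathcal A}$ and take expectations. ∎

### B.2 Proof of Lemma 3.2

Work on the support of $p$. Let $K=k+2$ and $w(y)=\min\{1,mq(y)\}$. We run a martingale $\xi$ in the unit cube, starting from $w$.

While at least $K$ coordinates are fractional, choose a nonzero direction supported on $K$ of them that preserves $\sum_y\xi(y)$ and $\sum_y\xi(y)p(y)g(y)/w(y)$ for all $g\in U$. Such a direction exists because there are at most $k+1$ constraints. Move to one of the two endpoints of the resulting segment in the cube, with probabilities that preserve the mean. Each move makes another coordinate integral.

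At the end, at most $k+1$ coordinates are fractional and at most $m$ equal $1$. So $\hat p=p\xi/w$ satisfies properties 1 and 2.

For property 3, let $a(y)=p(y)h(y)/w(y)$ if $w(y)<1$, and $a(y)=0$ otherwise. Then $\|a\|\le1/m$ and $(\hat p-p)\cdot h=a\cdot(\xi-w)$. Put $t=\theta/(8K)$ and $b=4Kt^2\le t$, and define
$$Y=tm\,a\cdot(\xi-w)+b\sum_y\xi(y)(1-\xi(y)).$$
A move $\Delta$ changes $Y$ by $z-b\|\Delta\|_2^2$, where $z=(tm\,a+b(\mathbf1-2\xi))\cdot\Delta$ has conditional mean zero. We have $|z|\le2tK\le1/2$ and $z^2\le b\|\Delta\|_2^2$.

Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the process $e^Y$ is a supermartingale. Initially $Y\le bm$. Therefore
$$\Pr\big(a\cdot(\xi-w)>\theta\big)\le e^{bm-tm\theta}=e^{-m\theta^2/(16K)}.$$
Apply the same bound to $-h$. ∎

### B.3 Proof of Theorem 3.3

If $\varepsilon<1/n$, take $E=P$. Otherwise let $\ell=\log(nH/\delta)$, and let $J$ be the least integer with $2^J>H$. Put
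$$\gamma_j=1-2^{-j},\qquad G_j=(I-\gamma_jP)^{-1},\qquad\theta=\frac{\varepsilon}{408J}.$$
We may assume $\|r\|=1$.

**Step 1: local structure at each time scale.** Fix $1\le j\le J$. For $\sigma:\mathcal X\to[0,\infty)$, consider sequences $(f_i)_{i\in\mathbb Z/2^J\mathbb Z}$ of functions on $\mathcal X$ such that
$$|f_i-\gamma_jPf_{i-1}|\le\sigma\quad\text{for all }i.$$
Let $\mathcal F_j(\sigma)$ be the set of functions that occur in such sequences.

Call a family of functions *$(k,a)$-tame at $x$* if there are a space $U$ of dimension at most $k$ and a function $b\ge0$ with $(Pb)(x)\le a$, such that every member $f$ satisfies $|f-g|\le b$ for some $g\in U$. Both parameters add when families are added.

Apply Theorem 3.1 on $\mathcal X\times\mathbb Z/2^J\mathbb Z$, with
$$Q\big((x,i),(y,i-1)\big)=\gamma_jP(x,y),\qquad\Phi=(I-Q)^{-1}\operatorname{diag}(\sigma).$$
Here $\sigma_1(x,i)=\sigma(x)$. Shifting the clock permutes the rows and columns of $\Phi$, so $\kappa_1(x,i)=\kappa(x)$ does not depend on $i$. Thus
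$$G_j\kappa\le C_0\,G_j\sigma,\qquad\text{where }1\le C_0=O(\ell^{5/2}).$$

By the same shift invariance, every member of $\mathcal F_j(\sigma)$ has the form $y\mapsto\phi(y,-1)\cdot u$ with $\|u\|\le1$. Let $W$ attain $\kappa_1(x,0)$, and let $w(y)\in W$ be nearest to $\phi(y,-1)$ in $\ell_1$. The functions $y\mapsto w(y)\cdot u$ lie in a space of dimension at most $d=O(\ell)$. Take $b(y)=\|\phi(y,-1)-w(y)\|_1$. Since $\gamma_j\ge1/2$, this shows that $\mathcal F_j(\sigma)$ is $(d,2\kappa(x))$-tame at $x$.

Now start from $\sigma^{(0)}=\mathbf1$. Given $\sigma^{(i)}$ and its associated $\kappa$, set $\sigma^{(i+1)}=\kappa/(2C_0)$. Then $G_j\sigma^{(i)}\le2^{j-i}$, and in particular $\sigma^{(j)}\le\sigma^{(0)}$. Define
$$\rho_j=\sum_{i=0}^{j-1}\sigma^{(i)},\qquad\mathcal F_j=\mathcal F_j(\rho_j).$$
We have
$$1\le\rho_j\le G_j\rho_j\le2^{j+1}. \tag{8}$$
Also, $\mathcal F_j\subseteq\sum_{i<j}\mathcal F_j(\sigma^{(i)})$ and $\sum_{i=1}^j\sigma^{(i)}\le\rho_j$. Hence $\mathcal F_j$ is $(jd,4C_0\rho_j(x))$-tame at every $x$. Let $U_{x,j}$ and $b_{x,j}$ witness this.

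**Step 2: drawing the rows.** For each $x$ independently, draw $E(x,\cdot)$ from Lemma 3.2 with $p=P(x,\cdot)$ and
$$U=\operatorname{span}\{\mathbf1\}+\sum_jU_{x,j},\qquad q(y)=\frac{P(x,y)}{J+1}\Big(1+\sum_j\frac{b_{x,j}(y)}{4C_0\rho_j(x)}\Big).$$
Here $\dim U=O(\ell^3)$.

For $f\in\mathcal F_j$, choose $g\in U_{x,j}$ with $|f-g|\le b_{x,j}$. The row is exact on $g$, and property 3 applies to $(f-g)/(4C_0(J+1)\rho_j(x))$. Take $m=\lceil C\ell^4C_0^2J^2\theta^{-2}\rceil=O(\varepsilon^{-2}\ell^{13})$. Then, for each fixed $x$, $j$ and $f\in\mathcal F_j$,
$$|((E-P)f)(x)|\le\theta\rho_j(x) \tag{9}$$
except with probability $\delta(nH)^{-c_1}$. The constant $c_1$ can be made as large as we wish by increasing $C$.

We will use (9) only $(nH)^{O(1)}$ times, always with $f$ independent of row $x$ of $E$. All these uses hold together with probability at least $1-\delta$.

**Step 3: a resolvent bound.** Fix $j$ and $\gamma\in[\gamma_{j-1},\gamma_j]$. Write
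$$G_\gamma=(I-\gamma P)^{-1},\qquad N=\gamma(E-P)G_\gamma,\qquad\|w\|_{(j)}=\max_x\frac{|w(x)|}{\rho_j(x)}.$$
Suppose $w$ is real and $\|w\|_{(j)}\le1$. By (8), $f=G_\gamma w$ satisfies $\|f\|\le2^{j+1}$, so
$$|f-\gamma_jPf|=|w-(\gamma_j-\gamma)Pf|\le\rho_j+2\le3\rho_j.$$
The constant sequence shows that $f/3\in\mathcal F_j$. So (9) gives $|(Nw)(x)|\le3\theta\rho_j(x)$ for a fixed such $w$.

Next fix a complex subspace of dimension at most $2$. Its real and imaginary parts lie in a real space of dimension at most $4$. By Auerbach's lemma, that space has a basis of unit vectors whose coordinate functionals have norm $1$. Applying the last bound to this basis, and rotating the phase of $w$, gives
$$|(Nw)(x)|\le12\theta\rho_j(x)\|w\|_{(j)} \tag{10}$$
throughout the subspace.

Let $R=1/(24\theta)$, and let $N^{(x)}$ be $N$ with row $x$ set to zero. Fix a vector $u$ and a complex $\zeta$ with $|\zeta|\le R$. Assume that $I-\zeta N$ and all $I-\zeta N^{(x)}$ are invertible for every possible value of $E$. For each $\gamma$, this excludes finitely many $\zeta$. The vector $w=(I-\zeta N)^{-1}u$ satisfies
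$$w=(I-\zeta N^{(x)})^{-1}\big(u+\zeta(Nw)(x)\,e_x\big),$$
where $e_x$ is a unit coordinate vector. Thus $w$ lies in a subspace of dimension at most $2$ that is independent of row $x$ of $E$. Using (10) for every $x$ gives $\|\zeta Nw\|_{(j)}\le\frac12\|w\|_{(j)}$, and hence $\|w\|_{(j)}\le2\|u\|_{(j)}$.

Apply this to all $u\in\mathcal U_j=\{e_1,\dots,e_n,r,\rho_j\}$ and to all pairs $(\gamma,\zeta)$ in a net that avoids the excluded values. At net points, the coordinate vectors give $\|(I-\zeta N)^{-1}\|_{(j)}\le2n$.

In this norm, $\zeta N$ is Lipschitz in $(\gamma,\zeta)$ with constant $(nH)^{O(1)}$. A net of size $(nH)^{O(1)}$ therefore approximates it to within $1/(4n)$ everywhere. By a Neumann series, $I-\zeta N$ is invertible and
$$\|(I-\zeta N)^{-1}u\|_{(j)}\le4\|u\|_{(j)} \tag{11}$$
for all $j$, all $\gamma\in[\gamma_{j-1},\gamma_j]$, all $|\zeta|\le R$ and all $u\in\mathcal U_j$.

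**Step 4: parts (b) and (c).** Cauchy's estimate applied to (11) gives $\|N^iu\|_{(j)}\le4R^{-i}\|u\|_{(j)}$. Let $B=-N(I-N)^{-1}$. The power series of $(z/(1-z))^k$ has nonnegative coefficients, and $R-1\ge16/\varepsilon$. Hence
$$\|B^ku\|_{(j)}\le4(R-1)^{-k}\|u\|_{(j)}\le4(\varepsilon/16)^k\|u\|_{(j)}.$$

Since $I-\gamma E=(I-N)(I-\gamma P)$, the iteration matrix of (2) equals $G_\gamma BG_\gamma^{-1}$. Thus $V^\pi-V^k=G_\gamma B^kr$. By (8) and $2^{j+1}\le4/(1-\gamma)$,
$$\|V^\pi-V^k\|\le\frac{16(\varepsilon/16)^k}{1-\gamma}\le\frac{\varepsilon^k}{1-\gamma}\qquad(k\ge1).$$
The case $k=0$ is immediate. The same bound holds for the rewards $e_1,\dots,e_n$, and linearity gives (c).

**Step 5: part (a).** Let $h=2^{j-1}$, and consider the block of indices $i$ with $h\le i+1<2h$. For such an $i$, set
$$f_a=(1-|a|/h)\,P^{i+a}r\qquad\text{for }|a|<h,$$
and set $f_a=0$ at the other points of the clock. Then $\|f_a-\gamma_jPf_{a-1}\|\le1/h+2^{-j}=3\cdot2^{-j}$ for all $a$. Hence $(2^j/3)P^ir\in\mathcal F_j$, and (9) gives
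$$|(E-P)P^ir|\le3\theta2^{-j}\rho_j.$$

The matrix $E$ is stochastic, and $\gamma_j^a\ge1/2$ for $0\le a<h$. So the contribution of this block to (1) has norm at most
$$3\theta2^{-j}\Big\|\sum_{a=0}^{h-1}E^a\rho_j\Big\|\le6\theta2^{-j}\big\|(I-\gamma_jE)^{-1}\rho_j\big\|.$$
At $\gamma=\gamma_j$ we have $(I-\gamma_jE)^{-1}=G_j(I-N)^{-1}$. By (8) and (11) with $\zeta=1$, the contribution is at most $48\theta$. The $J$ blocks cover all $i<t$, and $48J\theta\le\varepsilon$. ∎

### B.4 Proof of Corollary 3.4

Let $r$ be the sign vector of $\mathbb E[E^t(x,\cdot)]-P^t(x,\cdot)$, which is not random. The error in Theorem 3.3(a) is at most $\varepsilon$ with probability $1-\delta$, and it is always at most $2$. Take expectations. ∎

### B.5 Proof of Theorem 4.1

Set
$$\eta=\Gamma^{-c},\quad K=\lceil\log_2(1/\eta)\rceil,\quad J=\lceil\log_2(32nH^2)\rceil,\quad\theta=\frac1{100J},$$
and take $s=\lceil C\theta^{-2}\ell^2\rceil$ and $k=\lceil Cs\ell\rceil$. We write $\mathrm{poly}$ for powers of $\Gamma$ whose exponents do not depend on $c$. By decreasing $\delta$ by a constant factor, we may assume that $\Gamma$ exceeds all polylogarithmic factors below.

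Let $\mu^\top=\mathbf1^\top(I-\gamma P)^{-1}$, so that $\mu\ge1$ and $\sum_x\mu(x)=nH$. Define
$$\|M\|_\mu=\sum_x\mu(x)\|M(x,\cdot)\|_2 .$$
Each $Q_j$ is a convex combination of positive powers of $Q$. It therefore has row sums at most $\gamma$ and satisfies $\mu^\top Q_j\le\mu^\top$, which gives $\|Q_jM\|_\mu\le\|M\|_\mu$. Since $\|Q_J\|\le2^{-J}H$, we also have $\|Q_JM\|_\mu\le\|M\|_\mu/32$.

**Step 1: one fit.** Suppose that products with $A=Q_j$ have accuracy $\Gamma^{-5}$. We show that $E=\mathrm{Fit}(A,\Psi,s)$ satisfies
$$\mathbb E\|(E-A)\Psi\|_\mu\le\theta\|(I-A)\Psi\|_\mu. \tag{12}$$

Let $\psi_*=\max_y\|\psi(y)\|_2$, and note that $\psi_*\le H\|(I-A)\Psi\|_\mu$. Each measured sum has Euclidean error at most $\nu=\sqrt k\,\Gamma^{-5}\psi_*$.

Fix $x$, and let $W=\operatorname{span}\psi(S_x)$ before some trial. Let $z_y$ be the component of $A(x,y)\psi(y)$ orthogonal to $W$. Put
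$$L=\sum_y\|z_y\|_2,\qquad e=\Big\|\sum_yz_y\Big\|_2\le L.$$
Both quantities are nonincreasing as $W$ grows. Call the row *active* while $L>4n\nu$.

We claim that an active row adds each $y$ with probability at least $\rho\|z_y\|_2/L$, where $\rho=1/(C\log n)$. If $\|z_y\|_2<L/n$, the uniform choice suffices. Otherwise, one available level $a$ satisfies
$$\frac{\|z_y\|_2}{8L}<2^{-a}\le\frac{\|z_y\|_2}{4L}.$$
At this level, Markov's inequality shows that, with probability at least $2^{-a}/2$, the set $T$ contains $y$ and the other members satisfy $\sum\|z_{y'}\|_2\le\|z_y\|_2/2$. In every digit test, the part containing $y$ then wins by at least $\|z_y\|_2/2>2\nu$. So $y$ is decoded whatever the errors are, which proves the claim.

These events are disjoint for different $y$. By thinning them, we may mark each trial *ideal* with conditional probability $\rho$, so that an ideal trial of an active row draws $y$ with probability exactly $\|z_y\|_2/L$. For the analysis, continue the trials indefinitely, and set $L=e=0$ once the row is inactive.

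Let $L_i$ be the value of $L$ before the $i$-th ideal trial, and let $Y_i$ be the state drawn. Conditionally on the past,
$$L_i\Pr(Y_i=y)\le A(x,y)\operatorname{dist}_2\big(\psi(y),\operatorname{span}\{\psi(x),\psi(Y_1),\dots,\psi(Y_{i-1})\}\big).$$
Taking conditional expectations from $i=d$ down to $i=1$ gives $\mathbb E[L_1\cdots L_d]\le\omega_2(x)^d$, where $\omega_2$ is defined by (5) for $A$ and $\Psi$. Since $L_i$ is nonincreasing, $\mathbb EL_d\le\omega_2(x)$.

For a later ideal trial with $e>0$, let $u$ be the unit vector along $\sum_yz_y$. The cosine between $u$ and the sampled $z_y$ has mean $e/L$. Adding $y$ reduces $e^2$ by $e^2$ times the square of this cosine, so in expectation by at least $e^4/L_d^2$. Conditionally on the history that determines $L_d$, Jensen's inequality shows that the means $a_i$ of $e^2/L_d^2$ obey $a_0\le1$ and $a_{i+1}\le a_i-a_i^2$. Hence $a_m\le1/m$. After $d+m$ ideal trials, therefore,
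$$\mathbb Ee\le\omega_2(x)/\sqrt m.$$

Take $m=\lceil C\theta^{-2}\log n\rceil$. By a Chernoff bound, $s$ trials include $d+m$ ideal ones except with probability $\Gamma^{-5}$. We always have $e\le\psi_*$, and the final least-squares step adds at most $\nu$. Thus
$$\mathbb E\|((E-A)\Psi)(x,\cdot)\|_2\le\omega_2(x)/\sqrt m+(4n+1)\nu+\Gamma^{-5}\psi_* .$$

Multiplying (7) for $A$ by the nonnegative row vector $\mu^\top(I-A)$ gives $\mu^\top\omega_2\le C\sqrt{\log n}\,\|(I-A)\Psi\|_\mu$. Summing the row bounds with weights $\mu(x)$ proves (12).

**Step 2: one round.** Suppose that $\|B_i\|_\mu\le\Gamma^4$ for all $i\le t$. For $i<t$, the matrix $2M_i$ is a block of $B_{i+1}$. Hence $Z_i=(I-Q)^{-1}(I-M_i)$ has norm at most $\mathrm{poly}$.

Write $\Phi_j=(I+E_{j+1})\cdots(I+E_J)B_t$. This matrix is determined before the $\Omega$ of level $j$ is drawn. Consider the subspaces spanned by one row of $Q_j\Phi_j$ and at most $s+1$ rows of $\Phi_j$. There are at most $n^{s+2}$ of them. Except with probability $2\Gamma^{-4}$, Fact 2 holds on all of them and $\|\Omega\|_F\le\Gamma^3$. Call the draw *good* in this case.

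The product $B_t\Omega$ is computed by the recursion $Y_0=\Omega_0$, $Y_{i+1}=2M_iY_i+\Omega_{i+1}$, where the $\Omega_i$ are the blocks of $\Omega$. Each backup error can be absorbed into $\Omega_{i+1}$. So the computed test matrix is exactly $\Psi=\Phi_j\Omega'$ for some $\Omega'$. For a good draw and large $c$, induction on $i$ gives $\|\Omega'-\Omega\|_F\le\mathrm{poly}\cdot\eta\le1/4$.

On the subspaces above, $\Omega'$ therefore changes norms by factors in $[1/2,3/2]$. By (12), conditionally on the past and on a good draw,
$$\mathbb E\|(E_j-Q_j)\Phi_j\|_\mu\le3\theta\|F_j\|_\mu,\qquad\text{where }F_j=(I-Q_j)\Phi_j.$$
Identity (4) gives
$$F_{j-1}-F_j=(I-Q_{j-1})(E_j-Q_j)\Phi_j,$$
so the conditional mean of $\|F_{j-1}-F_j\|_\mu$ is at most $6\theta\|F_j\|_\mu$.

Declare failure at the first draw that is not good, or at the first $t$ with $\|B_t\|_\mu>\Gamma^4$. Count all subsequent quantities as zero in expectations. Since $F_J=B_t-Q_JB_t$ and $F_0=B_t-M_tB_t$,
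$$\mathbb E\|M_tB_t\|_\mu\le\Big(\tfrac1{32}+\tfrac{33}{32}\big((1+6\theta)^J-1\big)\Big)\mathbb E\|B_t\|_\mu\le\tfrac14\,\mathbb E\|B_t\|_\mu.$$

**Step 3: a stable solver.** It follows that $\mathbb E\|B_{t+1}\|_\mu\le\frac12\mathbb E\|B_t\|_\mu+nH$. Hence $\mathbb E\|B_t\|_\mu\le2nH$ for all $t$. By Markov's inequality and a union bound, a run of Algorithm 2 fails with probability at most $\Gamma^{-2}$.

On success, $2^{t-i}M_{t-1}\cdots M_i$ is a block of $B_t$, so
$$\|M_{t-1}\cdots M_i\|\le\mathrm{poly}\cdot2^{i-t}\qquad(0\le i<t\le K).$$
Run (3) with $Q$ in place of $\gamma P$. The measured residuals are $R_t=r-(I-Q)V^t+\xi_t$, with $\|\xi_t\|\le\eta\|V^t\|$. They satisfy $R_{t+1}=M_tR_t+\xi_{t+1}-\xi_t$. Unrolling this recursion gives
$$\|V^t-(I-Q)^{-1}r\|\le\mathrm{poly}\cdot\Big(2^{-t}\|r\|+\eta\max_{i<t}\|V^i\|\Big).$$
For large $c$, induction gives $\|V^t\|\le\mathrm{poly}\cdot\|r\|$. The error at $t=K$ is then at most $\mathrm{poly}\cdot\eta\|r\|$, for every $r$.

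This bound depends only on the threshold $\Gamma^4$ and on the accuracy of backups with $P$. It does not inherit the errors of the solvers used during training.

**Step 4: increasing the discount.** Let $\beta_h=\min\{\gamma,1-2^{-h}\}$. The solver for $\beta_0=0$ is the identity. Given a solver for $\beta_h$ and any $\beta\in[\beta_h,\beta_{h+1}]$, iterate
$$V\leftarrow(I-\beta_hP)^{-1}\big(r+(\beta-\beta_h)PV\big).$$
This map contracts by a factor of at most $1/2$, and its fixed point is $(I-\beta P)^{-1}r$. So $K$ inexact steps achieve error $\mathrm{poly}\cdot\eta\|r\|$ with $O(\ell^2)$ backups.

The solvers for $\beta_0,\dots,\beta_h$ thus supply all the products with $Q_j$ needed to train $Q=\beta_{h+1}P$. For large $c$, these products have the accuracy $\Gamma^{-5}$ required in Step 1. After $O(\ell)$ stages we reach $Q=\gamma P$. The total failure probability is $O(\ell\,\Gamma^{-2})\le\delta$, and the final error is at most $\varepsilon\|r\|$.

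There are $O(\ell^3)$ fits. Each uses $O(sk\log n)=O(\ell^{10})$ products with some $Q_j$, and each such product costs $O(\ell^2)$ backups. This gives $O(\ell^{15})$ backups, which also covers the test matrices. The remaining work consists of sparse matrix products and, for each state, polylogarithmically many least-squares problems of polylogarithmic size. ∎
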